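# On the Minimax Sample Complexity of Vanilla Model-Based Off-Policy Evaluation with Dependent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation asks for the value of a target policy from paths generated by a different policy. The vanilla model-based method evaluates the target in the Markov decision process (MDP) formed from the empirical transition frequencies. We give an error bound for this method in the discounted setting, where the transitions of a path are dependent. The bound holds at every sample size, has the asymptotic variance in its leading term, and involves no smallest visitation probability, reach probability, or mixing time. With $S$ states, $A$ actions, effective horizon $H$, and occupancy ratios at most $C$, it shows that $\tilde O(CH^2/\varepsilon^2+SACH/\varepsilon)$ paths suffice for accuracy $\varepsilon$. Up to logarithmic factors, both terms are necessary for every estimator that is not given the behavior policy. When that policy is given, a relabeling of the data removes the factor $A$, and the resulting rate is again optimal up to logarithmic factors if $H\ge\log_2 S$.

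## 1 Introduction

In offline reinforcement learning (RL), a learner receives paths recorded under a *behavior policy* and cannot interact with the environment. A basic task is to predict how a *target policy* would perform before deploying it. The simplest method counts the observed transitions, builds an MDP from the counts, and evaluates the target policy in it.

We ask how many paths this method needs in an infinite-horizon discounted MDP. Karabag and Topcu (2023) gave a polynomial bound without assuming independent transitions. Let $H=1/(1-\gamma)$, and suppose that the occupancy measure of the target is at most $C$ times that of the behavior policy. Their theorem then asks for $\tilde O(S^2ACH^3/\varepsilon^2)$ paths, and also for enough paths to reach each relevant state-action pair. Sharper leading terms are known in neighboring settings (Yin and Wang 2020; Duan and Wang 2020; Amortila et al. 2026). They take effect only after a burn-in governed by the least visited pair, which is not bounded in terms of $S,A,H,C$.

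Removing the burn-in raises two difficulties. First, some pairs that the target uses may be missing from the data, so the estimated value function can be far from the true one in the maximum norm. Second, the number of samples at one pair depends on the outcomes observed at the others, so the rows of the estimated model are dependent.

We measure errors along a path of the target policy instead of in the maximum norm. An inequality for reach probabilities shows that such a path seldom meets a pair with an unreliable sample count. A self-bounding argument then shows that the nonlinear part of the error decays as $1/N$ in the number $N$ of paths, up to a logarithm.

We make three contributions.

1. We prove an instance-dependent error bound for the unmodified vanilla estimator, valid for every $N$. It implies the main theorem of Karabag and Topcu (2023) without their reach-probability condition, and it gives the sample complexity $\tilde O(CH^2/\varepsilon^2+SACH/\varepsilon)$.
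2. We prove a lower bound for all estimators that are not given the behavior policy. It matches the first term up to a constant and the second up to logarithmic factors.
3. When the behavior policy is given and $H\ge\log_2S$, we show that the minimax sample complexity is $\tilde\Theta(CH^2/\varepsilon^2+SCH/\varepsilon)$.

Section 2 fixes notation, and Section 3 describes the problem and the estimator. Section 4 states the upper bounds and outlines the main proof. Section 5 considers other estimators and gives the lower bounds. Section 6 discusses related work. Complete proofs are in the supplementary material.

## 2 Preliminaries

The MDP has a set $\mathcal S$ of $S$ non-final states, an absorbing final state $s_\circ$ with zero reward, a set $\mathcal A$ of $A$ actions, and an initial state $s_0\in\mathcal S$. Let $\mathcal Z=\mathcal S\times\mathcal A$ and $\gamma\in(0,1)$. A pair $z\in\mathcal Z$ has mean reward $r(z)\in[0,1]$. With probability $1-\gamma$ it leads to $s_\circ$. Otherwise it leads to a state drawn from a distribution $R_z$ on $\mathcal S$. The expected length of a path is $H=1/(1-\gamma)$, and all values lie in $[0,H]$.

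For $f:\mathcal S\to\mathbb R$, we write $R_zf$ and $\operatorname{Var}_z(f)$ for the mean and variance of $f$ under $R_z$, and we set
$$v_f(z)=\gamma\operatorname{Var}_z(f).$$

Let $\pi$ be a stationary policy. The occupancy measure $x^\pi(z)$ is the expected number of uses of $z$, so $\sum_zx^\pi(z)=H$. The reach probability $\rho^\pi(z)$ is the probability that $z$ is used at least once. The return probability $\lambda^\pi(z)$ is the probability that a use of $z$ is followed by a later one. By the Markov property,
$$x^\pi(z)=\frac{\rho^\pi(z)}{1-\lambda^\pi(z)}.\tag{1}$$

## 3 Off-Policy Evaluation Problem

We adopt the setting of Karabag and Topcu (2023). The data are $N$ independent paths of a stationary behavior policy $\pi^b$, each running from $s_0$ to $s_\circ$. The learner knows $\gamma$, $r$, and a stationary target policy $\pi^t$. Superscripts $b$ and $t$ refer to the two policies. We write $V$ and $Q$ for the value and action-value functions of $\pi^t$. The goal is to estimate $V(s_0)$.

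### 3.1 Vanilla Model-Based Evaluation

Let $n(z,q)$ count the observed transitions from $z$ to $q\in\mathcal S$, and let
$$n(z)=\sum_{q\in\mathcal S}n(z,q),\qquad m(z)=\gamma Nx^b(z).$$
Thus $m(z)$ is the mean of $n(z)$. The estimated model keeps the termination probability $1-\gamma$ and replaces $R_z$ by $\hat R_z(q)=n(z,q)/n(z)$. This is the estimator analyzed in the proofs of Karabag and Topcu. If $n(z)=0$, we allow $\hat R_z$ to be any distribution on $\mathcal S$. We write $\hat V$ and $\hat Q$ for the value functions of $\pi^t$ in the estimated model. The estimate $\hat V(s_0)$ does not use $\pi^b$.

### 3.2 Dependence Issues in Model-Based Evaluation

**Dependence in the sample counts.** One path can contribute many samples of the same pair. Hence $n(z)$ concentrates only when $\gamma N\rho^b(z)$ is large, and this quantity can be about $H$ times smaller than $m(z)$. The count is also correlated with the observed outcomes, which biases $\hat R_z$.

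**Dependence in the estimated values.** The error is a weighted sum of the terms $(\hat R_z-R_z)\hat V$, in which $\hat V$ is computed from the same data as $\hat R_z$. Leaving out row $z$ does not restore independence, because the outcomes at $z$ affect how often the other rows are sampled.

## 4 Theoretical Guarantees for Vanilla Model-Based Evaluation

Let $D\subseteq\mathcal Z$ be a nonempty set on which $x^b>0$. Define
$$\Sigma_D=\sum_{z\in D}\frac{x^t(z)^2}{x^b(z)}\,v_V(z),\qquad K_D=\sum_{z\in D}\frac{x^t(z)}{x^b(z)},\qquad C_D=\max_{z\in D}\frac{x^t(z)}{x^b(z)}.$$
Let $p_D$ be the probability that a path of $\pi^t$ uses a pair of $\mathcal Z\setminus D$. For $\delta\in(0,1)$, put
$$L=\log(16SANH/\delta).$$

**Theorem 4.1.** *For every $N\ge1$ and every fixed $D$ as above, with probability at least $1-\delta$,*
$$|\hat V(s_0)-V(s_0)|\le\sqrt{\frac{2\Sigma_D\log(4/\delta)}{N}}+\frac{1600\,HL\,(K_D+SC_D)}{N}+\frac32Hp_D .$$
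*Moreover, $\Sigma_D\le C_DH^2$.*

Appendix A contains the proof. We have not optimized the constant $1600$.

The estimator does not depend on $D$, so we may choose the set that minimizes the bound. If $D$ contains every pair that the target can use, then $p_D=0$ and $\Sigma_D$ is the asymptotic variance given by the delta method. It is the discounted counterpart of the Cramér–Rao variance in Jiang and Li (2016) and Yin and Wang (2020).

Suppose that $x^t\le Cx^b$, and take $D=\{x^b>0\}$. Then $p_D=0$ and $K_D\le SAC$. Accuracy $\varepsilon$ is therefore attained with
$$N=O\!\left(\frac{CH^2\log(4/\delta)}{\varepsilon^2}\right)+\tilde O\!\left(\frac{SACH}{\varepsilon}\right)\tag{2}$$
paths, for every $\varepsilon\in(0,H]$.

The next bound is useful when $N$ is small compared with $SC_D$. Apart from the logarithm, it has no explicit dependence on the size of the MDP. It is also proved in Appendix A.

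**Theorem 4.2.** *For every $N\ge1$ and every fixed $D$ as above, with probability at least $1-\delta$,*
$$|\hat V(s_0)-V(s_0)|\le 8H\sqrt{LK_D/N}+Hp_D.$$

**Proof sketch for Theorem 4.1.** Let $z_0,z_1,\dots$ be the pairs along a path of $\pi^t$ in the true MDP, drawn independently of the data. We put $z_i=\circ$ after termination. The symbol $\mathbb E$ averages over this path only.

We first eliminate the reach probabilities. The next lemma bounds the rarity of the rarest pair on a target path by occupancy ratios alone.

**Lemma 4.3.** *Let $E_D$ be the event that the target path uses only pairs in $D$ before termination. Then*
$$\mathbb E\Big[\mathbf 1_{E_D}\max_{i:\,z_i\ne\circ}\frac1{\rho^b(z_i)}\Big]\le K_D .$$

We next identify the pairs with reliable counts. Set
$$g(z)=3\sqrt{\frac{L}{\gamma N\rho^b(z)}},\qquad D'=\{z\in D:g(z)\le1/2\}.$$

**Lemma 4.4.** *With probability at least $1-\delta/8$, we have $|n(z)/m(z)-1|\le g(z)$ for all $z\in D'$.*

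We stop the target path at $\tau=\min\{i:z_i\notin D'\}$. For a function $w$ on pairs, write
$$\langle w\rangle=\mathbb E\sum_{i<\tau}w(z_i)=\sum_{z\in D'}x(z)w(z).$$
The weights $x(z)$ are nonrandom and satisfy $x(z)\le x^t(z)$. We also set
$$\kappa=\frac{36L(K_D+SC_D)}N,\qquad\bar p=p_D+\kappa.$$

Since $\hat V$ depends on the data, we need concentration for all test functions at once. A separate union bound for each row would cost $SL$ in every row. The next lemma pays this cost once and divides it among the rows.

**Lemma 4.5.** *With probability at least $1-\delta/4$, the following holds. For every $f\in[-H,H]^{\mathcal S}$ there are numbers $\ell_f(z)\ge0$ with $\sum_z\ell_f(z)\le2SL$ such that, whenever $1\le n(z)\le2NH$,*
$$|(\hat R_z-R_z)f|\le2\sqrt{\frac{\operatorname{Var}_z(f)\,(L+\ell_f(z))}{n(z)}}+\frac{6H(L+\ell_f(z))}{n(z)} .$$

The error function $d=\hat V-V$ may be of order $H$ at some states. Nevertheless, its accumulated variance along the target path is small.

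**Lemma 4.6.** *On the events of Lemmas 4.4 and 4.5,*
$$d(s_0)^2+\langle v_d\rangle\le49H^2\bar p .$$

Finally, we split $d(s_0)$ into four terms. They account for leaving $D'$, for replacing $V$ by $\hat V$, for the random denominators, and for a martingale. The lemmas bound the first three by $O(H\bar p)$. Freedman's inequality for the martingale gives the leading term.

**Comparison with the earlier bound.** For each $\beta\in[0,1]$, Karabag and Topcu (2023) define a set $D_\beta$ of pairs and ask, up to logarithmic factors, for
$$N\ge N_\beta:=\frac{S^{1+2\beta}A^{2\beta}H^{4-2\beta}}{\varepsilon^2}\max_{z\in D_\beta}\frac{x^t(z)^{2\beta}}{x^b(z)}\quad\text{and}\quad N\ge\max_{z\in D_\beta}\frac1{\gamma\rho^b(z)}.\tag{3}$$
Appendix B deduces from Theorem 4.1 that the first condition alone suffices, for every $\beta$. The table compares the bounds in the two standard cases, omitting logarithms and writing $x^b_{\min}=\min_zx^b(z)$.

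| Coverage | First condition in (3) | This paper |
|---|---|---|
| Partial, $x^t\le Cx^b$ ($\beta=1/2$) | $S^2ACH^3/\varepsilon^2$ | $CH^2/\varepsilon^2+SACH/\varepsilon$ |
| Uniform ($\beta=0$) | $SH^4/(x^b_{\min}\varepsilon^2)$ | $K_{\mathcal Z}H^2/\varepsilon^2\le H^3/(x^b_{\min}\varepsilon^2)$ |

**Off-policy optimization.** The events of Lemmas 4.4 and 4.5 do not involve the target policy. Lemma 4.6 therefore holds for all policies simultaneously.

**Corollary 4.7.** *Suppose that $x^b_{\min}>0$. Let $K^\pi$ and $C^\pi$ denote $K_{\mathcal Z}$ and $C_{\mathcal Z}$ for the target $\pi$. With probability at least $1-\delta$, every stationary optimal policy of the estimated model has true suboptimality at $s_0$ at most*
$$84H\sqrt{\frac LN\,\sup_\pi\,(K^\pi+SC^\pi)} .$$

Since $K^\pi+SC^\pi\le(S+1)H/x^b_{\min}$, this improves the optimization bound of Karabag and Topcu by a factor of order $H$ when $\gamma\ge1/2$. We do not claim that the corollary is optimal.

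## 5 Beyond the Vanilla Estimator

Could another estimator improve on (2)? The answer depends on whether it is given $\pi^b$.

If it is, we can apply per-state rejection sampling, in the manner of Mandel et al. (2016). Let
$$\zeta(s)=\min\{\pi^b(s,a)/\pi^t(s,a):\pi^t(s,a)>0\}.$$
Independently for each logged action $a$ at state $s$, replace it by the label *target* with probability $\zeta(s)\pi^t(s,a)/\pi^b(s,a)$, and by the label *other* otherwise. Then apply the vanilla estimator to the policy that always chooses *target*, with reward $\sum_a\pi^t(s,a)r(s,a)$ at state $s$.

**Corollary 5.1.** *If $x^t\le Cx^b$, then with probability at least $1-\delta$ this estimator has error at most*
$$H\sqrt{2C\log(4/\delta)/N}+3200\,SCHL/N.$$

No further polynomial improvement is possible in either case. Consider all instances with $S$ non-final states, $A$ actions, discount $\gamma$, and $x^t\le Cx^b$. Let $N^*_{\rm unknown}$ be the least $N$ for which some possibly randomized estimator, not given $\pi^b$, has error at most $\varepsilon$ with probability at least $1-\delta$ on every such instance. Define $N^*_{\rm known}$ in the same way for estimators that are given $\pi^b$.

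**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $S\ge4$, $A\ge2$, $C\ge5$, $\gamma\ge1/2$, $\delta\le1/8$, and $\varepsilon\le cH/\log^2(SA)$. Then*
$$N^*_{\rm unknown}\ge c\left(\frac{CH^2\log(1/\delta)}{\varepsilon^2}+\frac{SACH}{\varepsilon\log(SA)}\right).$$
*If also $H\ge\log_2S$, then*
$$N^*_{\rm known}\ge c\left(\frac{CH^2\log(1/\delta)}{\varepsilon^2}+\frac{SCH}{\varepsilon\log^3S}\right).$$

Both results of this section are proved in Appendix C. Under the conditions of the theorem, they combine with (2) to give
$$N^*_{\rm unknown}=\tilde\Theta\!\left(\frac{CH^2}{\varepsilon^2}+\frac{SACH}{\varepsilon}\right),\qquad N^*_{\rm known}=\tilde\Theta\!\left(\frac{CH^2}{\varepsilon^2}+\frac{SCH}{\varepsilon}\right).$$
The lower bound of order $\varepsilon^{-2}$ is a standard two-point argument. The new part of Theorem 5.2 is the term of order $\varepsilon^{-1}$.

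## 6 Related Work

The closest work is that of Karabag and Topcu (2023), whose sampling model and estimator we use. Restricting attention to a set $D$, and describing the count in one path by a reach event and a geometric variable, also come from their paper.

For finite-horizon MDPs, Yin and Wang (2020) show that the model-based estimator attains the Cramér–Rao variance. Their sample size condition and remainder involve the inverse of the smallest behavior probability. The bound of Duan and Wang (2020) for linear models has a similar burn-in in the tabular case. Ren et al. (2021) obtain the minimax rate under uniform coverage for time-homogeneous finite-horizon MDPs. Theorem 4.2 gives the corresponding discounted rate, with the average $K_D$ in place of the worst case $H/x^b_{\min}$. Sharp results with a generative model include Pananjady and Wainwright (2019), Li et al. (2020), and Zurek and Chen (2026). There, every pair has the same fixed number of independent samples.

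With function approximation, Uehara et al. (2021) prove finite-sample first-order efficiency for minimax estimators. Amortila et al. (2026) analyze LSTDQ with independent transitions. Their population bound has a burn-in and a remainder that depend on a smallest singular value, and their empirical bound has the dimension in its leading term. Li and Jiang (2026) give a dimension-free, data-dependent bound for finite horizons. For policy optimization under partial coverage, Li et al. (2024) attain the minimax rate using pessimism, and treat dependence by subsampling. To our knowledge, the $\varepsilon^{-1}$ terms in Section 5 had not been determined before.

For bandits, Ma et al. (2021) show that knowing the behavior policy changes the difficulty of evaluation. Our lower bound follows their use of the moment-matching method of Wu and Yang (2019). The layered construction for a known behavior policy borrows from Jia et al. (2024) the idea of repeating layers so that paths reveal little more than single transitions.

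Several other tools are adapted from earlier work. The quantity $K_D$ is a form of the $L_1$-coverage of Amortila, Foster, and Krishnamurthy (2024), and $p_D$ is an escape probability as in Kearns and Singh (2002). Lemma 4.3 was suggested by Foster's network theorem and its Markov chain version (Tetali 1994). Lemma 4.5 uses products of mixture martingales, as in Kaufmann and Koolen (2021). Lemma 4.6 combines the total variance argument (Azar, Munos, and Kappen 2013) with the Bellman-function proof of the Carleson embedding theorem (Nazarov, Treil, and Volberg 2001). The test function for Theorem 4.2 is a risk-sensitive value function (Howard and Matheson 1972).

## 7 Conclusion

We bounded the error of vanilla model-based evaluation at every sample size, with dependent transitions and partial coverage. Among estimators that are not given the behavior policy, the method is minimax optimal up to logarithmic factors, without sample splitting or pessimism. Knowing the behavior policy saves a factor $A$ in the lower-order term. Two questions remain open: the exact logarithmic factors in that term, and whether $SC_D$ can be dropped from the instance-dependent bound of Theorem 4.1.

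# Supplementary Material

## A Proofs of Theorems 4.1 and 4.2 and Corollary 4.7

We record some basic facts, prove the lemmas, and then prove the theorems.

For $\psi:\mathcal Z\cup\{\circ\}\to\mathbb R$, let $P\psi(z)$ be the expected value of $\psi$ one step after $z$ under the target policy in the true MDP. The stopping time $\tau$ has finite mean, so telescoping gives
$$\mathbb E\psi(z_\tau)-\mathbb E\psi(z_0)=\langle P\psi-\psi\rangle.\tag{4}$$
For $F:\mathcal Z\cup\{\circ\}\to\mathbb R$, call $f(s)=\sum_a\pi^t(s,a)F(s,a)$ the *state average* of $F$. The law of total variance, applied first to the survival indicator and then to the next state, gives
$$P(F^2)\ge(PF)^2+v_f\quad\text{on }\mathcal Z.\tag{5}$$

All martingales built from the data use the following filtration. List the transitions that do not end in $s_\circ$, path after path. Just before revealing the destination of such a transition, reveal everything that precedes it, including its origin $z$ and the fact that it does not terminate. The destination then has conditional law $R_z$. The list is almost surely finite, and processes are held constant after its end. We write $M_z(f)=n(z)(\hat R_z-R_z)f$ for the sum of the increments $f(q)-R_zf$ over the listed transitions $z\to q$.

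**Lemma A.1.** *Let $F\in[0,H]^{\mathcal Z}$ have state average $f$, and suppose that $F(z)\ge\gamma R_zf$ for all $z$. Let $\Phi_f(z)$ be the expected sum of $v_f$ along a target path started at $z$, and let $\Phi_f(\circ)=0$. Then $\Phi_f\le H^2$. Moreover, for every $w\ge0$,*
$$\langle wv_f\rangle\le\tfrac54\gamma H^2\,\mathbb E\max_{i<\tau}w(z_i),$$
*where an empty maximum is zero.*

*Proof.* Set $F(\circ)=0$ and $\psi=(H-F)^2\in[0,H^2]$. Since $PF\le F\le H$, inequality (5) gives $P\psi\ge\psi+v_f$ on $\mathcal Z$. Telescoping until termination yields $\Phi_f\le H^2$. Since $v_f\le\gamma H^2/4$ and $P\Phi_f\le\gamma H^2$, we also have $\Phi_f=v_f+P\Phi_f\le\frac54\gamma H^2$.

For $u\ge0$, apply the strong Markov property at the first $i<\tau$ with $w(z_i)>u$. This gives
$$\langle\mathbf 1\{w>u\}v_f\rangle\le\tfrac54\gamma H^2\Pr\Big(\max_{i<\tau}w(z_i)>u\Big).$$
Integrate over $u$. ∎

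The lemma applies to $F=Q$ and $f=V$. In particular, $\Sigma_D\le C_D\sum_zx^t(z)v_V(z)\le C_DH^2$.

*Proof of Lemma 4.3.* Let $\phi(z)=1/\rho^b(z)\in[1,\infty]$ and $\phi(\circ)=0$. Fix $z\in D$. Let $h(q)$ be the probability that $\pi^b$, started at state $q$, ever uses $z$, with $h(s_\circ)=0$.

Consider any pair $z'=(q,a')$. A behavior path visits $q$ with probability at least $\rho^b(z')$. The strong Markov property therefore gives $\rho^b(z)\ge\rho^b(z')h(q)$. Hence
$$(\phi(z)-\phi(z'))_+\le\phi(z)(1-h(q)).$$
This also holds for $z'=\circ$ and $q=s_\circ$.

The state that follows $z$ has the same law under both policies, and the mean of $h$ under this law is $\lambda^b(z)$. By (1),
$$\mathbb E\big[(\phi(z_i)-\phi(z_{i+1}))_+\,\big|\,z_i=z\big]\le\frac{1-\lambda^b(z)}{\rho^b(z)}=\frac1{x^b(z)}.$$
On $E_D$, the sequence $\phi(z_i)$ takes finite values and ends at zero. Its maximum is thus at most $\sum_{i:z_i\in D}(\phi(z_i)-\phi(z_{i+1}))_+$. The expectation of this sum is at most $\sum_{z\in D}x^t(z)/x^b(z)=K_D$. ∎

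The variables $\mathbf 1\{z_\tau\ne\circ\}$ and $4\max_{i<\tau}g(z_i)^2$ are both at most $1$. On $E_D$, both are also at most $\frac{36L}{\gamma N}\max_i\phi(z_i)$. Lemma 4.3 therefore gives
$$\max\Big\{\gamma\Pr(z_\tau\ne\circ),\ 4\gamma\,\mathbb E\max_{i<\tau}g(z_i)^2\Big\}\le p_D+\frac{36LK_D}N\le\bar p.\tag{6}$$
Together with Lemma A.1, this implies
$$\langle g^2v_V\rangle\le H^2\bar p.\tag{7}$$

*Proof of Lemma 4.4.* We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart 2013, Theorem 2.10). If independent variables satisfy $\sum_j\mathrm E|Y_j|^k\le k!\,u/2$ for all integers $k\ge2$, then $|\sum_j(Y_j-\mathrm EY_j)|\le\sqrt{2uL}+L$ with probability at least $1-2e^{-L}$.

Fix $z\in D'$ and write $\rho=\rho^b(z)$ and $\lambda=\lambda^b(z)$. The contribution $X_j$ of path $j$ to $n(z)$ satisfies $\Pr(X_j\ge l)=\gamma\rho\lambda^{l-1}$ for $l\ge1$. Hence
$$\mathrm EX_j^k\le\mathrm E[X_j(X_j+1)\cdots(X_j+k-1)]=\frac{\gamma\rho\,k!}{(1-\lambda)^k}.$$
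Apply the inequality to $Y_j=(1-\lambda)X_j$ with $u=2\gamma N\rho$. By (1), $(1-\lambda)m(z)=\gamma N\rho$. With $a=L/(\gamma N\rho)\le1/36$, we obtain
$$|n(z)/m(z)-1|\le2\sqrt a+a\le g(z).$$
The total failure probability is at most $2SAe^{-L}\le\delta/8$. ∎

*Proof of Lemma 4.5.* Let $J=\lceil2NH\rceil\le3NH$. For $f$ in the grid $\{0,1/J,\dots,1\}^{\mathcal S}$, define
$$B_z(f)=1+\frac1{2JSA}\sum_{\eta\in\{\pm1,\pm\frac12,\dots,\pm\frac1J\}}\exp\big(\eta M_z(f)-\eta^2n(z)\operatorname{Var}_z(f)\big).$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, each exponential is the terminal value of a nonnegative supermartingale started at $1$. At each step only one factor of $\prod_zB_z(f)$ changes, and its index is known before the step. The product is therefore also the terminal value of a nonnegative supermartingale, whose initial value is $(1+1/(SA))^{SA}\le e$.

Put $\ell_f(z)=\log B_z(f)\ge0$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every grid function satisfies
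$$\sum_z\ell_f(z)\le S\log(J+1)+\log(4e/\delta)\le2SL.$$

Fix $z$ with $1\le n=n(z)\le J$, and let $b=L+\ell_f(z)\ge1$. Since $\log(2JSA)\le L$, the definition of $B_z$ gives
$$|M_z(f)|\le n\operatorname{Var}_z(f)/j+jb\qquad(j=1,\dots,J).$$
The choice $j=\max\{1,\lceil\sqrt{n\operatorname{Var}_z(f)/b}\,\rceil\}\le J$ yields $|M_z(f)|\le2\sqrt{nb\operatorname{Var}_z(f)}+b$.

For a general $f\in[0,1]^{\mathcal S}$, round down to a grid function $f'$ and set $\ell_f=\ell_{f'}$. Then $|M_z(f-f')|\le n/J\le b$, and the standard deviations of $f$ and $f'$ differ by at most $1/(2J)$. Hence
$$|M_z(f)|\le2\sqrt{nb\operatorname{Var}_z(f)}+3b.$$
Rescale from $[0,1]$ to $[-H,H]$ and divide by $n$. ∎

From now on, write $e_f(z)=\gamma(\hat R_z-R_z)f$. On the events of Lemmas 4.4 and 4.5, every $z\in D'$ has $0<m(z)/2\le n(z)\le2NH$. Therefore, on $D'$,
$$|e_f|\le\sqrt{v_f\theta_f}+H\theta_f,\qquad\text{where }\ \theta_f(z)=\frac{12(L+\ell_f(z))}{Nx^b(z)}.$$
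We have $\langle\theta_f\rangle\le12(LK_D+2SLC_D)/N\le\kappa$. By the Cauchy–Schwarz inequality,
$$\langle|w\,e_f|\rangle\le\sqrt{\kappa\,\langle w^2v_f\rangle}+H\kappa\max_{D'}|w|.\tag{8}$$
This holds simultaneously for all $f\in[-H,H]^{\mathcal S}$ and all $w$, so both may depend on the data.

*Proof of Lemma 4.6.* Fix data in the two events. Let $\Delta=\hat Q-Q$ and $\Delta(\circ)=0$. The state average of $\Delta$ is $d$. The Bellman equations $Q=r+\gamma RV$ and $\hat Q=r+\gamma\hat R\hat V$ give
$$|\Delta|\le\gamma H,\qquad P\Delta=\Delta-e_{\hat V}.\tag{9}$$
In particular, $(P\Delta)^2\ge\Delta^2-2|\Delta e_{\hat V}|$. Define
$$W=\mathbb E\Delta(z_\tau)^2+2\langle|\Delta e_{\hat V}|\rangle.$$
We bound two variance sums in terms of $W$, and then bound $W$ in terms of those sums.

First, (5) gives $P(\Delta^2)-\Delta^2\ge v_d-2|\Delta e_{\hat V}|$. By (4) and Jensen's inequality,
$$d(s_0)^2+\langle v_d\rangle\le W.\tag{10}$$

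Second, let $\Phi=\Phi_V\in[0,H^2]$ and $\psi=\Delta^2/(H^2+\Phi)$. We have $P\Phi=\Phi-v_V\ge0$. By the Cauchy–Schwarz inequality,
$$P\psi\ge\frac{(P\Delta)^2}{H^2+P\Phi}\ge\frac{\Delta^2}{H^2+\Phi-v_V}-\frac{2|\Delta e_{\hat V}|}{H^2}\ge\psi+\frac{\Delta^2v_V}{4H^4}-\frac{2|\Delta e_{\hat V}|}{H^2}.$$
Since $0\le\psi\le\Delta^2/H^2$, identity (4) gives
$$\langle\Delta^2v_V\rangle\le4H^2W.\tag{11}$$

Now $\sqrt{v_{\hat V}}\le\sqrt{v_V}+\sqrt{v_d}$. By (10) and (11), $\sqrt{\langle\Delta^2v_{\hat V}\rangle}\le3H\sqrt W$. By (6) and (9), $\mathbb E\Delta(z_\tau)^2\le H^2\bar p$. Applying (8) with $w=\Delta$ and $f=\hat V$, we get
$$W\le H^2\bar p+6H\sqrt{\kappa W}+2H^2\kappa.$$
Since $\kappa\le\bar p$, this implies $(\sqrt W-3H\sqrt\kappa)^2\le12H^2\bar p$. Hence $\sqrt W\le7H\sqrt{\bar p}$, and (10) completes the proof. ∎

*Proof of Theorem 4.1.* Work on the events of Lemmas 4.4 and 4.5. By (4), (9), and $e_{\hat V}=e_d+e_V$,
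$$d(s_0)=\mathbb E\Delta(z_\tau)+\langle e_d\rangle+\Big\langle\Big(1-\frac nm\Big)e_V\Big\rangle+T,\qquad T=\sum_{z\in D'}\frac{x(z)}{Nx^b(z)}M_z(V).$$
The first three terms satisfy
$$\begin{aligned}
|\mathbb E\Delta(z_\tau)|&\le H\bar p&&\text{by (6) and (9),}\\
|\langle e_d\rangle|&\le7H\sqrt{\kappa\bar p}+H\kappa&&\text{by (8) and Lemma 4.6,}\\
|\langle(1-n/m)e_V\rangle|&\le H\sqrt{\kappa\bar p}+H\kappa/2&&\text{by Lemma 4.4, (8) with }w=g\text{, and (7).}
\end{aligned}$$

For $T$ we use the inequality of Freedman (1975). Suppose that a martingale starts at zero and has increments bounded by $b$ in absolute value, terminal value $T$, and total predictable variance $U$. Then for fixed $u\ge0$ and $\ell>0$,
$$\Pr\big(|T|>\sqrt{2u\ell}+\tfrac23b\ell,\ U\le u\big)\le2e^{-\ell}.$$
The coefficients in $T$ are nonrandom, so this applies with $b=HC_D/N$. On the event of Lemma 4.4,
$$U=\sum_{z\in D'}\frac{x(z)^2n(z)\operatorname{Var}_z(V)}{N^2x^b(z)^2}\le u:=\sum_{z\in D'}\frac{x(z)^2v_V(z)}{Nx^b(z)}\Big(1+\frac{g(z)}2\Big)^2.$$
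By Minkowski's inequality and (7),
$$\sqrt u\le\sqrt{\Sigma_D/N}+\tfrac12H\sqrt{C_D\bar p/N}.$$
Take $\ell=\log(4/\delta)\le L$, so that $C_D\ell/N\le\kappa/36$. Outside a further event of probability $\delta/2$,
$$|T|\le\sqrt{2\Sigma_D\ell/N}+H\sqrt{\kappa\bar p}+H\kappa/2.$$

Adding the four bounds gives
$$|d(s_0)|\le\sqrt{2\Sigma_D\ell/N}+Hp_D+3H\kappa+9H\sqrt{\kappa\bar p}.$$
Finally, $9\sqrt{\kappa\bar p}\le\bar p/2+81\kappa/2=p_D/2+41\kappa$, and $44\cdot36\le1600$. The total failure probability is at most $\delta/8+\delta/4+\delta/2<\delta$. ∎

*Proof of Theorem 4.2.* Let $\omega=\sqrt{LK_D/N}$. The claim is trivial if $\omega\ge1/8$. It is also trivial if $\omega=0$, since then $p_D=1$. Otherwise put $\eta=\omega/H$, and consider the equation
$$F(z)=\begin{cases}r(z)+\gamma\min\Big\{H,\ \dfrac1\eta\log R_ze^{\eta f}+\dfrac{2L}{\eta\,m(z)}\Big\},&z\in D',\\[2mm] r(z)+\gamma H,&z\in\mathcal Z\setminus D',\end{cases}$$
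where $f$ is the state average of $F$. The right side is a $\gamma$-contraction of $[0,H]^{\mathcal Z}$ in the maximum norm. The equation thus has a unique solution $F$, which does not depend on the data.

For each $z$, the variable $\exp\big(n(z)[\eta\hat R_zf-\log R_ze^{\eta f}]\big)$ is the terminal value of a nonnegative martingale started at $1$. All these variables are at most $e^L$, except with probability $SAe^{-L}\le\delta/16$. If the event of Lemma 4.4 also holds, then $n\ge m/2$ on $D'$, and so $F(z)\ge r(z)+\gamma\hat R_zf$ for every $z\in\mathcal Z$. Monotonicity of the estimated Bellman operator gives $\hat V\le f$.

It remains to bound $f(s_0)$. By Jensen's inequality $F(z)\ge\gamma R_zf$, so Lemma A.1 gives $\langle v_f\rangle\le H^2$. Since $\eta H\le1$, we have $\eta^{-1}\log R_ze^{\eta f}\le R_zf+\eta\operatorname{Var}_z(f)$. Let $\psi=F-Q$ and $\psi(\circ)=0$. Then $\psi\le\gamma H$ everywhere, and
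$$\psi-P\psi\le\eta v_f+\frac{2L}{\eta Nx^b}\quad\text{on }D'.$$
By (4) and (6),
$$f(s_0)-V(s_0)\le H(p_D+36\omega^2)+\eta H^2+2\omega^2/\eta\le Hp_D+8H\omega.$$
Replacing $r$ by $1-r$ on $\mathcal Z$ turns $V$ and $\hat V$ into $H-V$ and $H-\hat V$. The same argument therefore bounds the opposite deviation. The total failure probability is at most $\delta/4$. ∎

*Proof of Corollary 4.7.* Take $D=\mathcal Z$, so that $p_D=0$ for every policy. On the events of Lemmas 4.4 and 4.5, Lemma 4.6 bounds the evaluation error of every stationary $\pi$ by $42H\sqrt{L(K^\pi+SC^\pi)/N}$. The suboptimality of an empirically optimal policy is at most its own evaluation error plus that of a truly optimal policy. ∎

## B Notes for the Comparison with the Earlier Bound

Fix $\varepsilon\le H$ and $\beta\in[0,1]$ with $N_\beta<\infty$. Let $y(z)=SAx^t(z)/H$, with the convention $0^0=1$. In this notation, the set and the sample size of Karabag and Topcu (2023) are
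$$D_\beta=\Big\{z:y(z)^\beta\ge\frac{\varepsilon}{2H^2}\Big\},\qquad N_\beta=\frac{SH^4}{\varepsilon^2}\max_{z\in D_\beta}\frac{y(z)^{2\beta}}{x^b(z)}.$$
They include $s_\circ$ in the number of states, which does not affect the argument. Since $y$ has average $1$, concavity gives $\sum_zy(z)^{1-\beta}\le SA$.

Take $D=D_\beta$. Then
$$p_D\le\sum_{z\notin D}x^t(z)\le\frac{\varepsilon}{2H}.$$
On $D$ we have $1/x^b\le N_\beta\varepsilon^2y^{-2\beta}/(SH^4)$ and $y^{-\beta}\le2H^2/\varepsilon$. Therefore
$$C_D\le K_D\le\frac{2N_\beta\varepsilon}{SH}\sum_{z\in D}\frac{y(z)^{1-\beta}}{SA}\le\frac{2N_\beta\varepsilon}{SH}.$$
Using $v_V\le H^2$, we also get
$$\Sigma_D\le\frac{N_\beta\varepsilon^2}S\sum_{z\in D}\Big(\frac{y(z)^{1-\beta}}{SA}\Big)^2\le\frac{N_\beta\varepsilon^2}S.$$
The last term in Theorem 4.1 is thus at most $3\varepsilon/4$. The other two sum to at most $\varepsilon/4$ once $N\ge c'LN_\beta$ for a large absolute constant $c'$. The second condition in (3) is not used.

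## C Proofs of Corollary 5.1 and Theorem 5.2

*Proof of Corollary 5.1.* Write $\pi^b(s,\cdot)=\zeta(s)\pi^t(s,\cdot)+(1-\zeta(s))\pi'(s,\cdot)$ for a policy $\pi'$. Consider the MDP with two actions, *target* and *other*, which execute $\pi^t$ and $\pi'$ for one step. The relabeled paths are independent paths of this MDP under the policy that chooses *target* with probability $\zeta(s)$. Always choosing *target* has value $V(s_0)$.

Let $x^t(s)$ and $x^b(s)$ denote the state occupancies, which are the same in both MDPs. If $x^t(s)>0$, the occupancy ratio at $(s,\textit{target})$ is
$$\frac{x^t(s)}{\zeta(s)x^b(s)}=\max_{a:\,\pi^t(s,a)>0}\frac{x^t(s,a)}{x^b(s,a)}\le C.$$
All other pairs have zero target occupancy. Theorem 4.1 applies with $p_D=0$, $C_D\le C$, and $K_D\le SC$. ∎

The lower bounds rest on one testing problem. Let
$$k\ge1000,\qquad M=\lceil\log_2(100k)\rceil,\qquad0<\eta\le\frac1{100M^2}.$$
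For $u\in[1,M^2]^k$ and $\sigma\in\{\pm1\}^k$, let $\bar u$ and $\bar\sigma$ be the coordinate averages, and let $Z_u=1+\eta\bar u\le1.01$. The distribution $\mu_{u,\sigma}$ outputs a blank symbol $\bot$ with probability $1/Z_u$. It outputs $(i,\sigma_i)$ with probability $\eta u_i/(kZ_u)$.

**Lemma C.1.** *No test that uses at most $k/(24M\eta)$ independent samples from $\mu_{u,\sigma}$ distinguishes $\bar\sigma\ge1/10$ from $\bar\sigma\le-1/10$ with error probability at most $1/3$ for all such $(u,\sigma)$.*

*Proof.* Let $T_M$ be the Chebyshev polynomial of degree $M$, and let
$$G(y)=T_M\Big(\frac{M^2+1-2y}{M^2-1}\Big).$$
There are points $1=y_0<\dots<y_M=M^2$ with $G(y_j)=(-1)^j$. The Lagrange weights $w_j=\prod_{l\ne j}y_l/(y_l-y_j)$ have signs $(-1)^j$. They satisfy $\sum_jw_j\varphi(y_j)=\varphi(0)$ for every polynomial $\varphi$ of degree at most $M$. Taking $\varphi=G$ and using $M\ge17$, we get
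$$\sum_j|w_j|=G(0)=\frac12\Big[\Big(\frac{M+1}{M-1}\Big)^M+\Big(\frac{M-1}{M+1}\Big)^M\Big]\le5.$$

Under the first prior, the pairs $(u_i,\sigma_i)$ are independent and equal $(y_j,(-1)^j)$ with probability proportional to $|w_j|$. Then
$$\mathrm E\sigma_i\ge1/5,\qquad\mathrm E[\sigma_iu_i^l]=0\quad(1\le l\le M).$$
The second prior reverses all signs. By Hoeffding's inequality, each prior satisfies its hypothesis on $\bar\sigma$ except with probability $e^{-k/200}\le0.01$.

Let $\Lambda=k/(12M\eta)\ge400$. Given $(u,\sigma)$, draw a Poisson number of samples with mean $\Lambda Z_u$. The symbol counts are sufficient statistics. They are independent Poisson variables, with mean $\Lambda$ for $\bot$ and mean $\nu u_i$ for $(i,\sigma_i)$, where $\nu=1/(12M)$.

The count of $\bot$ has the same law under both priors. For one coordinate $i$, the total variation distance between the two laws of its observations is
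$$\sum_{j\ge1}\Big|\mathrm E\Big[\sigma_ie^{-\nu u_i}\frac{(\nu u_i)^j}{j!}\Big]\Big|\le\sum_{l>M}\frac{(2\nu M^2)^l}{l!}\le\sum_{l>M}\Big(\frac e6\Big)^l\le2^{-M}.$$
The first inequality follows by expanding the exponential and dropping the moments of orders $1,\dots,M$, which vanish. The coordinates are independent, so the two laws of the whole data are within $k2^{-M}\le0.01$ in total variation.

By Chebyshev's inequality, at least $\Lambda/2=k/(24M\eta)$ samples are available except with probability $4/\Lambda\le0.01$. A test as in the statement would therefore err with probability at most $1/3+0.02$ under each prior. The two error probabilities must sum to at least $0.99$, a contradiction. ∎

*Proof of Theorem 5.2.* We describe transitions conditionally on survival. Every instance has two states $s_+$ and $s_-$ that loop until termination. The reward is $1$ at $s_+$ and $0$ elsewhere. Wherever no choice is specified, both policies take the same fixed action. Spare states are unreachable and spare actions are never taken.

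**The first term.** At $s_0$, action $0$ leads to $s_-$. Action $1$ leads to $s_+$ with probability $\frac12\pm\xi$ and to $s_-$ otherwise, where $\xi=3\varepsilon/H\le1/4$. The target takes action $1$. The behavior policy takes action $1$ with probability $1/C$ and action $0$ otherwise. Thus $x^t\le Cx^b$, and the two instances share the same policies.

Their values differ by $2\gamma H\xi\ge3\varepsilon$. The Kullback–Leibler divergence between their path laws is at most
$$\frac{2\xi}C\log\frac{1+2\xi}{1-2\xi}\le\frac{16\xi^2}C.$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6). Hence $2\delta\ge\frac12\exp(-16N\xi^2/C)$, that is,
$$N\ge\frac{CH^2}{144\varepsilon^2}\log\frac1{4\delta}.$$
Since $\delta\le1/8$, this proves the first term of both bounds. It now suffices to prove each second term separately.

Set $\alpha=400\varepsilon/H$ and $\eta=5\alpha/C\le\alpha$. We will apply Lemma C.1 with some $k\le SA$. For small $c$, the assumption on $\varepsilon$ then ensures that $\alpha\le1/(100M^2)$. If the value of $k$ chosen below is less than $1000$, the second term in question is at most a constant multiple of the first. We may therefore assume $k\ge1000$.

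**Unknown behavior policy.** Use $S'=S-3$ middle states and $k=S'(A-1)\ge SA/8$ indices $i=(j,a)$, where $1\le j\le S'$ and $1\le a\le A-1$. Let $\bar u_j$ be the average of $u_{j,a}$ over $a$.

From $s_0$, the MDP moves to middle state $j$ with probability $p_j=(1+\eta\bar u_j)/(S'Z_u)$. There, action $0$ leads to $s_-$. An action $a\ge1$ leads to $s_+$ or $s_-$ according to the sign $\sigma_{j,a}$. For $a\ge1$, let
$$\pi^t(j,a)=\frac\alpha{A-1},\qquad\pi^b(j,a)=\frac{\eta u_{j,a}}{(A-1)(1+\eta\bar u_j)},$$
and give the remaining probability to action $0$. Every ratio $\pi^t/\pi^b$ is at most $1.01\max\{1,\alpha/\eta\}\le C$. The policies differ at no more than one step of any path, so $x^t\le Cx^b$.

The target value is
$$V(s_0)=\frac{\gamma^2H\alpha}k\sum_{(j,a):\,\sigma_{j,a}=1}S'p_j,\qquad S'p_j\in[1/1.01,\,1.01].$$
It is at least $0.54\gamma^2H\alpha$ if $\bar\sigma\ge1/10$, and at most $0.46\gamma^2H\alpha$ if $\bar\sigma\le-1/10$. Since $0.04\gamma^2H\alpha>\varepsilon$, an $\varepsilon$-accurate estimate distinguishes the two cases.

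One sample from $\mu_{u,\sigma}$ simulates one behavior path exactly. The sample $((j,a),\sigma_{j,a})$ specifies the middle state, the action, and the next state. For $\bot$, choose $j$ uniformly and use action $0$. Then terminate the path at an independent geometric time. The rewards and the target policy do not depend on $(u,\sigma)$. Lemma C.1 therefore gives
$$N^*_{\rm unknown}>\frac k{24M\eta}=\Omega\Big(\frac{SACH}{\varepsilon\log(SA)}\Big).$$

**Known behavior policy.** Let $B=\lceil\log_2S\rceil$ and $k=\lfloor(S-3)/B\rfloor-1$. Between $s_0$ and $\{s_+,s_-\}$, place $B$ layers, each indexed by $\{1,\dots,k\}\cup\{\bot\}$. Let $\mu'$ be the law of the index under $\mu_{u,\sigma}$. Let $q(i)=\alpha/k$ for $1\le i\le k$, and let $q(\bot)=1-\alpha$. Since $C\ge5$ and $\eta=5\alpha/C$, we have $q\le(C/4)\mu'$.

There are two actions, *keep* and *redraw*, which act as follows.

- At $s_0$, *keep* enters layer $1$ with an index drawn from $q$.
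- In layers $1,\dots,B-1$, *keep* enters the next layer with the same index.
- At $s_0$ and in layers $1,\dots,B-1$, *redraw* enters the next layer with a fresh index drawn from $\mu'$.
- In layer $B$, an index $i$ with $\sigma_i=1$ leads to $s_+$. All other indices, including $\bot$, lead to $s_-$.

The target always keeps. The behavior policy keeps with probability $1/C$ at $s_0$ and with probability $1/2$ in layers $1,\dots,B-1$. Neither policy depends on $(u,\sigma)$.

The occupancy ratio at $(s_0,\textit{keep})$ is $C$. Given survival to any layer, the target index has law $q$. The behavior path has by then redrawn with probability at least $1/2$, so its index has law at least $\mu'/2$ pointwise. State occupancy ratios are thus at most $C/2$ in the layers and at $s_\pm$. Hence $x^t\le Cx^b$.

The target value is $\gamma^{B+1}H\alpha(1+\bar\sigma)/2$. Since $H\ge2$ and $B\le H+1$, we have $\gamma^{B+1}\ge\gamma^{H+2}\ge1/16$. If $|\bar\sigma|\ge1/10$, the value differs from $\gamma^{B+1}H\alpha/2$ by at least $H\alpha/320>\varepsilon$. An $\varepsilon$-accurate estimate again determines the sign of $\bar\sigma$.

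To simulate a behavior path, draw its actions and use a fresh sample from $\mu_{u,\sigma}$ for each redraw. If the first action is *keep*, draw the first index from the known law $q$. The last redraw supplies the sign needed for the final transition. Termination is added independently. This uses at most $B$ samples.

The simulation fails only if the path never redraws and its index is not $\bot$. This event has probability $\alpha2^{-(B-1)}/C\le\eta/k$. If $NB\le k/(24M\eta)$, all $N$ simulations succeed except with probability at most $1/24$. An accurate estimator would then give a test with error probability at most $1/8+1/24<1/3$, contradicting Lemma C.1. Hence
$$N^*_{\rm known}>\frac k{24M\eta B}=\Omega\Big(\frac{SCH}{\varepsilon\log^3S}\Big).\qquad∎$$
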